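# Study on Linear Universal Data Compression by Multilevel Pattern Matching: Worst Case Decoding and Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear multilevel pattern matching (in short LMPM) code is constructed. Its encoder is a random matrix, drawn from the length $n$ and a bound $g$ on the grammar size before the data are seen. Over a fixed finite field the matrix has $O(g\log^{10}n)$ rows. With probability at least $1-1/n$, a polynomial time decoder then recovers *all* sequences having a grammar of size at most $g$. This gives a linear code correcting every such error pattern, whatever its weight. Over the reals, $O(g\varepsilon^{-5}\log^9 n\log(n/\eta))$ exact measurements are used. For each fixed signal $x$, with probability at least $1-1/n$, polynomially many arithmetic operations give an estimate whose Euclidean error is at most $1+\varepsilon$ times that of the best grammar of size $g$, plus $\eta\|x\|$.

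**Key words** grammar-based code, multilevel pattern matching, syndrome decoding, compressed sensing

Here a grammar is a list of variables, each defined as a letter or as the concatenation of two earlier variables. Let $g(x)$ be the least number of variables needed to generate $x$. Up to polylogarithmic factors, $g(x)$ agrees with the number of LZ77 phrases and with the substring complexity of $x$ [4, 5].

In paper [1], the MPM code was obtained by finding repeated blocks at many scales. Side information was added in paper [2], and contexts in paper [3]. These encoders inspect the data to decide which blocks to describe. That is impossible when the sequence is channel noise seen through a syndrome, a sum of separately stored shares, or a signal seen through linear measurements. These settings require a linear encoder.

In paper [6], linear encoders were shown to be universal for memoryless sources. Related universal schemes exist for individual sequences [7], general noise sets [8] and real signals [9], but their decoders use exhaustive search. The iterative methods of [10, 11] require a projection onto the signal class. Efficient decoders are known for special classes, such as a known hidden Markov source [12], sparse vectors [13] and piecewise constant signals [14].

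In this paper, polynomial time decoding is obtained for the whole class $\{y:g(y)\le g\}$, with a number of rows nearly linear in $g$.

* Theorem 1 is a *worst case* guarantee over a fixed finite field. One matrix serves every sequence of the class, including sequences chosen with knowledge of the matrix.
* Theorem 2 is a *stable* guarantee for each fixed real signal. The signal need not contain any exact repetition, and the decoder competes within a factor $1+\varepsilon$ with its best approximation in the class, up to the term $\eta\|x\|$.

We have found neither guarantee in the published literature. The matrices are not explicit. The logarithmic factors are large, so the results concern highly repetitive data and do not improve the redundancy of [1–3] at positive entropy rate.

The decoder never identifies the grammar. It fits sampled windows with pieces of other fits, and the main task is to keep the errors from multiplying across levels. Several tools are borrowed: balanced grammars [4], repeated reduction of a residual [13], sampling at geometric rates [15], sampling in proportion to the current error [16], matching pursuit [17] and the energy increment argument [18].

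## 1. LMPM Transform

Let the alphabet be a fixed finite field $\mathbb F_q$ or $\mathbb R$. Let $n\ge2$, $1\le g\le n$, $L=\lceil\log_2 n\rceil$ and $G=\lceil C_0gL\rceil$, where $C_0$ is the constant in Lemma 1. The symbols $C_1,C_2,\dots$ denote sufficiently large constants, which may depend on $q$.

For an interval $J\subseteq[n]=\{1,\dots,n\}$, let $x[J]$ be the substring on $J$. For $S\subseteq[n]$, let $x|_S$ be the vector equal to $x$ on $S$ and to zero elsewhere. Hamming distance is denoted by $d$, and Euclidean norm by $\|\cdot\|$.

For $0\le i\le L$, put $a_i=\max(1,2^{i-2})$. The *windows* of level $i$ are the nonempty sets
$$(ua_i,\;ua_i+2^{i+1}]\cap[n],\qquad u=0,1,2,\dots$$
Every position lies in at most 8 windows of a given level.

A *mask* $b$ of type $(i,k)$ selects each window of level $i$ independently with probability $2^{-k}$. Let $S_b$ be the union of the selected windows. A *mask family* consists of $K$ independent masks of each type with $0\le i\le L$ and $0\le k\le\lceil\log_2(Gn)\rceil$. It has $O(KL^2)$ members.

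The transform consists of independent *stages*. If the number of rows specified below is at least $n$, we use the identity matrix instead. We may therefore assume that there are fewer than $n$ rows, and hence fewer than $n$ masks.

**Finite field.** Fix distinct nonzero elements $\alpha_1,\dots,\alpha_n$ in an extension of $\mathbb F_q$ of degree $O(L)$, and put
$$\mathrm{Syn}_t(v)=\Big(\sum_u v_u\alpha_u^j\Big)_{j=1}^{2t}.$$
This is an $\mathbb F_q$-linear map with $O(tL)$ rows. Any $v$ of weight at most $t$ is recovered from it in polynomial time [19].

Set $\gamma=1/(36L)$, $s=\lceil C_1L\gamma^{-2}\rceil$ and $K=\lceil C_2GL^2\rceil$. There is one stage for each $E=2^L,2^{L-1},\dots,1$.

**Step 1** Draw a mask family. For each mask $b$ of type $(i,k)$, form $P_b$ by keeping each position of $S_b$ independently with probability $\min(1,2^ks/E)$.

**Step 2** Form $P_0$ by keeping each position of $[n]$ independently with probability $\min(1,K/E)$.

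**Step 3** Output $\mathrm{Syn}_{72s}(x|_{P_b})$ for every mask $b$, and $\mathrm{Syn}_{2K}(x|_{P_0})$.

The whole output is $Hx$, where $H$ has $O(L\cdot KL^2\cdot sL)=O(gL^{10})$ rows.

**Real alphabet.** Given $\varepsilon,\eta\in(0,1)$, set
$$\gamma=\frac{\varepsilon}{C_3L},\qquad K=\Big\lceil\frac{C_3GL}{\varepsilon}\Big\rceil,\qquad T=\lceil\gamma^{-2}\rceil,\qquad s=\lceil C_4L\gamma^{-2}\rceil .$$
There are $\lceil C_5\log(n/\eta)\rceil$ stages.

**Step 1** Draw a mask family, and add one mask $b=0$ with $S_0=[n]$.

**Step 2** For each $b$ and each $t=1,\dots,T$, draw an $s\times n$ matrix $M_{b,t}$ of independent uniform signs. Output $M_{b,t}(x|_{S_b})$.

The whole output is $\Phi x$, where $\Phi$ has entries in $\{0,\pm1\}$. Each stage has $O(KL^2Ts)=O(g\varepsilon^{-5}L^9)$ rows.

## 2. Pattern matching decoder

The decoder knows all the random choices of Section 1. It starts with the guess $\hat x=0$, and each stage replaces $\hat x$ by a new guess $\hat x'$. By linearity, the measurements of $x-\hat x$ are available in every stage.

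**Finite field.** One stage is decoded as follows.

**Step 1** For $P=P_b$ and $P=P_0$, decode the syndrome of $(x-\hat x)|_P$, using zero if decoding fails. Add $\hat x|_P$ and call the result the *reading* on $P$. The reading equals $x|_P$ if $\hat x$ has at most $72s$ errors on $P_b$, respectively at most $2K$ errors on $P_0$.

**Step 2** Let the dictionary $\mathcal D_0$ consist of all letters and all substrings of $\hat x$.

**Step 3** For $i=1,\dots,L$, call a concatenation of at most 8 words of $\mathcal D_{i-1}$ a *candidate*. For every mask $b$ of level $i$ and every interval $J$, choose a candidate of length $|J|$ which, placed on $J$, has the fewest disagreements with the reading on $P_b\cap J$. Add these words to $\mathcal D_{i-1}$ to obtain $\mathcal D_i$.

**Step 4** Let $\hat x'$ be a word of length $n$ in $\mathcal D_L$ with the fewest disagreements with the reading on $P_0$.

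Ties are broken by a fixed rule. Each dictionary has $O(n^3)$ words, even when some readings are wrong. Thus the number of candidates and the running time are polynomial in $n$.

**Real alphabet.** Put $r=x-\hat x$ and $r_b=r|_{S_b}$. For each mask the decoder keeps a *fit* $f_b\in\mathbb R^n$, initially zero. Write $h_b=r_b-f_b$. The following steps are performed in rounds $t=1,\dots,T$.

**Step 1** List the one-letter word $1$, all differences of two substrings of $\hat x$ of equal length, and all substrings of all current fits. Place each nonzero listed word at every possible position in a zero vector of length $n$, and normalize. The resulting unit vectors are the *atoms* of this round.

**Step 2** For each $b$ and each atom $a$, compute
$$\theta_b(a)=s^{-1}\langle M_{b,t}h_b,M_{b,t}a\rangle,\qquad \nu_b=s^{-1/2}\|M_{b,t}h_b\|.$$

**Step 3** For each $b$, choose $a$ maximizing $|\theta_b(a)|$. If $|\theta_b(a)|\ge8\gamma\nu_b$, replace $f_b$ by $f_b+\theta_b(a)a$.

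After round $T$, put $\hat x'=\hat x+f_0$. There are $O(n^4)$ atoms in each round, so the number of arithmetic operations (including comparisons and square roots) is polynomial in $n$.

## 3. Decoding error related to the size of the grammar

We use the following result of Charikar et al. [4]. A sequence of length $n$ with a grammar of size $g$ has a grammar of size $O(g\log n)$ in which, for every rule $X\to YZ$, each of $Y$ and $Z$ generates at least a quarter of the length generated by $X$.

**Definition 1** Let $g(y)\le g$, and fix such a balanced grammar for $y$. The *phrases* of level $i$ are the intervals of the maximal nodes of its derivation tree having length at most $2^i$. A *class* consists of all phrases of one level carrying the same variable.

**Lemma 1** For a suitable absolute constant $C_0$, the following hold.

1. The phrases of each level partition $[n]$ and form at most $G$ classes. Level 0 consists of single positions, and level $L$ of the single phrase $[n]$.
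2. Members $J$ of one class have the same word $y[J]$. For $i\ge1$, they split into at most 8 phrases of level $i-1$, with the same sequence of classes.
3. Each phrase $J$ lies in a window $W(J)$ of its level, and distinct phrases of a level have distinct windows.

**Proof** Choose $C_0$ so that the balanced grammar has at most $G$ variables. This gives part 1.

A phrase of level $i<L$ has a parent longer than $2^i$, so its length exceeds $2^{i-2}$. The same bound holds at level $L$. Hence a phrase of level $i$ contains at most 8 phrases of level $i-1$. The splitting is determined by its variable, which gives part 2.

For part 3, assign window number $u$ to a phrase starting in $(ua_i,(u+1)a_i]$. This window contains the phrase. Every phrase has length at least $a_i$, so no two receive the same $u$. □

**Lemma 2** Over $\mathbb F_q$, fix $x,\hat x$ with $g(x)\le g$ and $d(x,\hat x)\le E$. For any constant $C$, if $C_2$ is large enough, stage $E$ gives $d(x,\hat x')\le E/2$ except with probability $n^{-CG}$.

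**Proof** Take the phrases of $x$ and put
$$\Psi_i=\sum_{J\text{ of level }i}\ \min_{u\in\mathcal D_i,\ |u|=|J|}d(u,x[J]).$$
Then $\Psi_0=0$. Fix $i\ge1$ and condition on the random choices at lower levels. This fixes the candidates.

For a phrase $J$ of level $i$, let $d^*(J)$ be the distance from $x[J]$ to the nearest candidate. Let $e(J)$ be the number of errors of $\hat x$ in $W(J)$. Since $\hat x[J]\in\mathcal D_0$, Lemma 1 gives
$$d^*(J)\le e(J)\le E,\qquad \sum_Jd^*(J)\le\Psi_{i-1},\qquad \sum_Je(J)\le8E.\tag{1}$$
Say that $J$ *succeeds* in a mask $b$ if the word chosen for $(b,J)$ is within distance $d^*(J)+\gamma e(J)$ of $x[J]$.

*One mask.* Let $e=e(J)\ge1$ and $k(J)=\lceil\log_2(E/e)\rceil$, so that
$$e/(2E)<2^{-k(J)}\le e/E.$$
Consider a mask $b$ of type $(i,k(J))$. Condition on its selecting $W(J)$ and not selecting some prescribed set of other windows. We claim that $J$ succeeds with probability at least $1/2$.

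The probability $p$ of keeping a position satisfies $\min(1,s/e)\le p\le2s/e$. The expected number of errors of $\hat x$ in $S_b$ is at most $e+8\cdot2^{-k(J)}E\le9e$, and so in $P_b$ it is at most $18s$. By Markov's inequality, the reading is wrong with probability at most $1/4$.

For a candidate $u$, the number of disagreements with $x$ on $P_b\cap J$ is binomial with parameters $d(u,x[J])$ and $p$. If $p=1$, it equals the distance. Otherwise $pe\ge s$. Put $\tau=p(d^*(J)+\gamma e/2)$. By Chernoff's bounds and $d^*(J)\le e$, each of the following has probability at most $\exp(-\gamma^2s/16)$:

* a fixed nearest candidate has at least $\tau$ disagreements;
* a fixed candidate at distance greater than $d^*(J)+\gamma e$ has at most $\tau$ disagreements.

For large $C_1$, the union of these events has probability at most $1/4$. This proves the claim.

*A set of phrases.* Fix a set $U$ of level $i$ phrases with $\sum_{J\in U}e(J)\ge\gamma E$. Let $U_k$ consist of its members with $e(J)\ge1$ and $k(J)=k$. In a mask of type $(i,k)$, condition on the first member of $U_k$ whose window is selected. By the claim, some member succeeds with probability at least
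$$\tfrac12\big(1-(1-2^{-k})^{|U_k|}\big)\ge\tfrac14\min(1,2^{-k}|U_k|).$$
The masks are independent, and $\sum_k2^{-k}|U_k|\ge\gamma/2$. Therefore
$$\Pr(\text{no member of }U\text{ succeeds in any mask})\le\exp(-K\gamma/8).\tag{2}$$

*One level.* Call $J$ *served* if some $J'$ of the same class with $e(J')\le e(J)$ succeeds. Since $x[J']=x[J]$, a served phrase contributes at most $d^*(J)+\gamma e(J)$ to $\Psi_i$. Any other phrase contributes at most $e(J)$.

In each class, the unserved phrases are those with $e(J)$ below some threshold. So there are at most $(n+2)^G$ possibilities for the set of unserved phrases, and no member of that set succeeds. By (2), its total weight $\sum e(J)$ is less than $\gamma E$, except with probability $(n+2)^G\exp(-K\gamma/8)$. In that case (1) gives
$$\Psi_i\le\Psi_{i-1}+9\gamma E.$$
If this holds at all levels, then $\Psi_L\le E/4$. Thus $\mathcal D_L$ contains a word within distance $E/4$ of $x$.

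*The final choice.* If $E\le K$, then $P_0=[n]$ and its reading is correct, so Step 4 finds a nearest word. Otherwise the reading is correct except with probability $\exp(-K/3)$. The good word has at most $K/4$ expected disagreements on $P_0$. A word at distance greater than $E/2$ has more than $K/2$. By Chernoff's bounds at $3K/8$, Step 4 chooses such a word with probability $O(n^3)\exp(-\Omega(K))$.

The total failure probability is at most
$$L(n+2)^G\exp\big(-K/(288L)\big)+O(n^3)\exp(-\Omega(K)).$$
This is at most $n^{-CG}$ for large $C_2$. □

We turn to the real alphabet. Call a stage *accurate* if, in every round and for all masks $b$ and atoms $a$,
$$|\theta_b(a)-\langle h_b,a\rangle|\le\gamma\|h_b\|,\qquad \|h_b\|/2\le\nu_b\le2\|h_b\|.$$
Let $\mu_b(t)=\max_a|\langle h_b,a\rangle|$ at the beginning of round $t$.

**Lemma 3** For fixed $x$, all stages are accurate with probability at least $1-1/(2n)$. In an accurate stage, $\|h_b\|$ never increases, $\|f_b\|\le2\|r_b\|$, and
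$$\frac1T\sum_{t=1}^T\mu_b(t)\le18\gamma\|r_b\|.\tag{3}$$

**Proof** For fixed $u,v$ and an $s\times n$ random sign matrix $M$, the bound of [20] and polarization give
$$\Pr\big(|s^{-1}\langle Mu,Mv\rangle-\langle u,v\rangle|>\gamma\|u\|\|v\|\big)\le4\exp(-\Omega(\gamma^2s)).$$
In round $t$, the atoms and $h_b$ are independent of $M_{b,t}$. A union bound over $O(n^5)$ estimates proves the first assertion.

Suppose that $f_b$ is updated with coefficient $\theta$. Then $|\theta|\ge4\gamma\|h_b\|$, so every estimate for this mask has error at most $|\theta|/4$. It follows that $\|h_b\|^2$ decreases by at least $\theta^2/2$, and that $\mu_b(t)\le5|\theta|/4$. If there is no update, then $\mu_b(t)\le17\gamma\|h_b\|$.

Thus $\|h_b\|\le\|r_b\|$ throughout, and $\|f_b\|\le2\|r_b\|$. Summing over the rounds gives
$$\sum_t\mu_b(t)^2\le(4+289\gamma^2T)\|r_b\|^2.$$
Now (3) follows from $T\ge\gamma^{-2}$ and the Cauchy–Schwarz inequality. □

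In the next lemma the approximation error is paid only once, although there are $L+1$ levels. This is the purpose of including the fits themselves among the atoms.

**Lemma 4** Fix $x,\hat x,y\in\mathbb R^n$ with $g(y)\le g$. Put $\sigma=\|x-y\|$ and $E=\|x-\hat x\|^2+\sigma^2$. There is an event of probability at least $1/2$, determined by the masks of the stage, on which an accurate stage gives
$$\|x-\hat x'\|^2\le\sigma^2+\varepsilon E/4.$$

**Proof** Take the phrases of $y$. Sums over $c$ run over the classes of all levels unless stated otherwise. For a class $c$ with $N_c$ members, put
$$m_c(v)=\frac1{N_c}\sum_{J\in c}v[J].$$

*Sampling the classes.* Let $c$ have level $i$. Put $k=\lceil\log_2(GN_c)\rceil$ and $\rho_c=2^{-k}$, so that $1/(2G)<N_c\rho_c\le1/G$. Let $\Omega_c$ be the set of pairs $(b,J)$ such that $J\in c$ and $b$ is a mask of type $(i,k)$ selecting $W(J)$. By Lemma 1, the $KN_c$ possible pairs occur independently, each with probability $\rho_c$. Define
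$$w_c=\frac1{KN_c\rho_c}<\frac{2G}K,\qquad
\zeta_c=m_c(r)-w_c\sum_{(b,J)\in\Omega_c}r[J],\qquad
R_c=w_c\sum_{(b,J)\in\Omega_c}\|r_b\|.$$

We need three estimates. First, $|\Omega_c|$ has mean $1/w_c>K/(2G)$. By Chernoff's bound, $w_c|\Omega_c|\le2$ for all $c$ with probability at least $5/6$.

Second, $\zeta_c$ has mean zero, and independence gives
$$N_c\,\mathbb E\|\zeta_c\|^2\le w_c\sum_{J\in c}\|r[J]\|^2.$$
The sum of the right side over one level is at most $2G\|r\|^2/K$.

Third, given that $b$ selects $W(J)$, the expectation of $\|r_b\|^2$ is at most $\|r[W(J)]\|^2+8\rho_c\|r\|^2$. Hence
$$\mathbb E\Big[N_cw_c\sum_{(b,J)\in\Omega_c}\|r_b\|^2\Big]\le\sum_{J\in c}\|r[W(J)]\|^2+\frac{8\|r\|^2}{G}.$$
The sum of the right side over one level is at most $16\|r\|^2$.

Sum the second and third estimates over all levels, and apply Markov's inequality with factor 6 to each. Also use $R_c^2\le w_c|\Omega_c|\cdot w_c\sum_{\Omega_c}\|r_b\|^2$. With probability at least $1/2$ we obtain
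$$\sum_cN_c\|\zeta_c\|^2=O(LGE/K),\qquad \sum_cN_cR_c^2=O(LE).\tag{4}$$
This is the required event. Assume (4) and accuracy from now on. All implied constants in this proof are absolute.

*Comparison vectors.* Consider the fits at the beginning of a round $t$. For each class put
$$F_c=m_c(\hat x)+w_c\sum_{(b,J)\in\Omega_c}f_b[J].$$
Let $F^{(i)}\in\mathbb R^n$ carry the word $F_c$ on every member of each class $c$ of level $i$. Put $F^{(-1)}=y$. These vectors are used only in the analysis.

By Lemma 1, $F^{(i-1)}-F^{(i)}$ carries one and the same word $\Delta_c$ on all members of a class $c$ of level $i$. Since $r_b[J]=r[J]$ for $(b,J)\in\Omega_c$, we have
$$m_c(x)-F_c=\zeta_c+w_c\sum_{(b,J)\in\Omega_c}h_b[J].$$
Expand the squares and use $2\langle\zeta_c,\Delta_c\rangle-\|\Delta_c\|^2\le\|\zeta_c\|^2$. With the sums taken over level $i$, this gives
$$\begin{aligned}
\|x-F^{(i)}\|^2-\|x-F^{(i-1)}\|^2
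&=\sum_cN_c\big(2\langle m_c(x)-F_c,\Delta_c\rangle-\|\Delta_c\|^2\big)\\
&\le\sum_cN_c\Big(\|\zeta_c\|^2+2w_c\sum_{(b,J)\in\Omega_c}\langle h_b[J],\Delta_c\rangle\Big).
\end{aligned}\tag{5}$$

*Expansion in atoms.* For a real word $v$, let $\|v\|_*$ be the infimum of $\sum_j\|v_j\|$ over decompositions $v=\sum_jv_j$. Here each $v_j$ must be a multiple of a word listed in Step 1 of this round, padded with zeros. Atoms occur at all positions, so
$$|\langle h_b[J],v\rangle|\le\mu_b(t)\|v\|_*\qquad\text{whenever }|J|=|v|.\tag{6}$$
Put
$$D_c=\frac1{N_c}\sum_{J\in c}\|(\hat x-y)[J]\|,\qquad B_c=D_c+2R_c.$$
On each level, $\sum N_cD_c^2\le\|\hat x-y\|^2\le2E$. Together with (4), this gives $\sum_cN_cB_c^2=O(LE)$. By Lemma 3,
$$\|F_c-m_c(\hat x)\|_*\le2R_c.\tag{7}$$

At level 0, the word $\Delta_c$ has one letter, and $\|\Delta_c\|_*=|\Delta_c|\le B_c$. Put $\Gamma_c=B_c$ in this case.

At a higher level, let the members of $c$ split into phrases of classes $c_1,\dots,c_p$, where $p\le8$. Then $\Delta_c$ is the concatenation $F_{c_1}\cdots F_{c_p}$ minus $F_c$.

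Let $J_j$ denote the $j$th part of $J\in c$. The difference between $m_{c_j}(\hat x)$ and the $j$th part of $m_c(\hat x)$ is the average of the listed words $\hat x[J']-\hat x[J_j]$ over $J'\in c_j$ and $J\in c$. Since $y[J']=y[J_j]$, the norm of such a word is at most $\|(\hat x-y)[J']\|+\|(\hat x-y)[J]\|$. So the difference has $*$-norm at most $D_{c_j}+D_c$. Using (7) for $c,c_1,\dots,c_p$, we get
$$\|\Delta_c\|_*\le\Gamma_c:=8B_c+\sum_{j=1}^pB_{c_j}.$$

Every phrase of level $i-1$ is a part of exactly one phrase of level $i$. Therefore
$$\sum_cN_c\Gamma_c^2=O\Big(\sum_cN_cB_c^2\Big)=O(LE).\tag{8}$$
The numbers $\Gamma_c$ do not depend on the round.

*Summing the levels.* Sum (5) over $i=0,\dots,L$, apply (6), and average over $t$. By (3), (4), (8) and the Cauchy–Schwarz inequality,
$$\frac1T\sum_t\|x-F^{(L)}\|^2
\le\sigma^2+\sum_cN_c\|\zeta_c\|^2+36\gamma\sum_cN_cR_c\Gamma_c
\le\sigma^2+O(LG/K+\gamma L)E.\tag{9}$$

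Let $c$ now be the single class of level $L$. Then $m_c(\hat x)=\hat x$, and (7) gives $\|F^{(L)}-\hat x-f_0\|_*\le2R_c+2\|r\|$. Since $h_0=x-\hat x-f_0$,
$$\begin{aligned}
\|h_0\|^2&\le\|x-F^{(L)}\|^2+2\langle h_0,F^{(L)}-\hat x-f_0\rangle\\
&\le\|x-F^{(L)}\|^2+4\mu_0(t)(R_c+\|r\|).
\end{aligned}$$
By (3) and (4), the last term has average $O(\gamma LE)$. As $\|h_0\|$ never increases, the final value of $\|h_0\|^2$ is at most its average. Hence (9) gives
$$\|x-\hat x'\|^2\le\sigma^2+O(LG/K+\gamma L)E=\sigma^2+O(\varepsilon/C_3)E.$$
Taking $C_3$ large completes the proof. □

## 4. Redundancy and distortion of the LMPM code

**Theorem 1** Fix a finite field $\mathbb F_q$, and let $n\ge2$ and $1\le g\le n$. The random matrix $H$ has $O(g\log^{10}n)$ rows. With probability at least $1-1/n$ over its construction, the deterministic polynomial time decoder recovers $x$ from $Hx$ simultaneously for all $x\in\mathbb F_q^n$ with $g(x)\le g$.

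**Proof** Fix $x$. The first guess has at most $2^L$ errors. The guess entering a stage is independent of the random choices of that stage. By Lemma 2, the error bound is halved in all $L+1$ stages, except with probability $(L+1)n^{-CG}$. After stage $E=1$, no error remains.

There are at most $(q+g^2)^g=n^{O(g)}$ sequences with $g(x)\le g$. A union bound with large $C$ proves the theorem. □

**Corollary** On the event of Theorem 1, $\ker H$ is a linear code of length $n$ and redundancy $O(g\log^{10}n)$ which corrects, in polynomial time, every additive error $e$ with $g(e)\le g$.

**Proof** A received word $u+e$ with $u\in\ker H$ has syndrome $He$. Recover $e$ and subtract it. □

**Definition 2** The distortion of $x\in\mathbb R^n$ at grammar size $g$ is
$$\sigma_g(x)=\min\{\|x-y\|:\ y\in\mathbb R^n,\ g(y)\le g\}.$$
The letters of $y$ are arbitrary real numbers. The set of such $y$ is a finite union of subspaces, so the minimum exists. If the set is empty, put $\sigma_g(x)=\infty$.

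**Theorem 2** Let $n\ge2$, $1\le g\le n$ and $\varepsilon,\eta\in(0,1)$. The random matrix $\Phi$ has $O(g\varepsilon^{-5}\log^9n\,\log(n/\eta))$ rows. The decoder computes $\hat x$ from $\Phi x$ in polynomially many arithmetic operations. For each fixed $x\in\mathbb R^n$, with probability at least $1-1/n$,
$$\|x-\hat x\|\le(1+\varepsilon)\,\sigma_g(x)+\eta\|x\|.$$
The estimate $\hat x$ need not itself have a grammar of size $g$.

**Proof** We may assume that $\sigma=\sigma_g(x)$ is finite. Choose $y$ attaining it. Given the earlier stages, the event of Lemma 4 has probability at least $1/2$ in each stage. For large $C_5$, it therefore occurs at least $\log_2(1/\eta)$ times, except with probability $1/(2n)$. By Lemma 3, all stages are accurate, except with probability $1/(2n)$. Assume both conclusions.

Put $\beta=\varepsilon/4$ and $e_*=\sigma^2(1+\beta)/(1-\beta)$. Let $e$ and $e'$ be the squared errors before and after a stage. Lemma 3 gives $e'\le e$ in every stage. On the event of Lemma 4 we have $e'\le\sigma^2+\beta(e+\sigma^2)$, that is,
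$$e'-e_*\le\beta(e-e_*).$$
Thus $\max(e-e_*,0)$ never increases, and is divided by at least 4 on each such event. Initially it is at most $\|x\|^2$. The final squared error is therefore at most $e_*+\eta^2\|x\|^2$. Since $\sqrt{e_*}\le(1+\varepsilon)\sigma$, the theorem follows. □

Suppose finally that $g$ exceeds a sufficiently large multiple of $\log n$. Any $\lfloor g/4\rfloor$ letters followed by zeros then have a grammar of size at most $g$. So Theorem 1 needs at least $\lfloor g/4\rfloor$ rows, and is optimal up to its logarithmic factor.

The restriction to a fixed signal in Theorem 2 is also necessary, by an argument of [21]. The orthogonal projection onto the kernel of a matrix with $m$ rows has trace at least $n-m$. Hence the kernel contains a unit vector $v$ with $v_j^2\ge1-m/n$ for some $j$. Then $\sigma_g(\pm v)\le\sqrt{m/n}$, while $v$ and $-v$ have the same measurements. A guarantee for all real signals at once would force $(1+\varepsilon)\sqrt{m/n}+\eta\ge1$, and so $m=\Omega(n)$ when $\eta\le1/2$.

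## References

[1] J. C. Kieffer, E.-H. Yang, G. J. Nelson, P. Cosman, Universal lossless compression via multilevel pattern matching, *IEEE Trans. Inform. Theory* 46, 2000.

[2] E.-H. Yang, A. Kaltchenko, J. C. Kieffer, Universal lossless data compression with side information by using a conditional MPM grammar transform, *IEEE Trans. Inform. Theory* 47, 2001.

[3] Kim Chung Song, Kim Chol Hun, Study on universal lossless data compression by using context dependence multilevel pattern matching grammar transform, arXiv, 2013.

[4] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, A. Shelat, The smallest grammar problem, *IEEE Trans. Inform. Theory* 51, 2005.

[5] T. Kociumaka, G. Navarro, N. Prezza, Towards a definitive compressibility measure for repetitive sequences, arXiv:1910.02151.

[6] I. Csiszár, Linear codes for sources and source networks: error exponents, universal coding, *IEEE Trans. Inform. Theory* 28, 1982.

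[7] N. Merhav, Universal Slepian-Wolf coding for individual sequences, arXiv:2403.07409.

[8] B. Bauwens, M. Zimand, Universal codes in the shared-randomness model for channels with general distortion capabilities, arXiv:2007.02330.

[9] S. Jalali, H. V. Poor, Universal compressed sensing for almost lossless recovery, *IEEE Trans. Inform. Theory* 63, 2017.

[10] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde, Model-based compressive sensing, *IEEE Trans. Inform. Theory* 56, 2010.

[11] S. Beygi, S. Jalali, A. Maleki, U. Mitra, An efficient algorithm for compression-based compressed sensing, *Information and Inference* 8, 2019.

[12] V. Guruswami, P. Nakkiran, M. Sudan, Algorithmic polarization for hidden Markov models, *ITCS*, 2019.

[13] A. Gilbert, Y. Li, E. Porat, M. Strauss, Approximate sparse recovery: optimizing time and measurements, *SIAM J. Comput.* 41, 2012.

[14] A. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, M. Strauss, Fast, small-space algorithms for approximate histogram maintenance, *STOC*, 2002.

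[15] P. Indyk, D. Woodruff, Optimal approximations of the frequency moments of data streams, *STOC*, 2005.

[16] D. Arthur, S. Vassilvitskii, k-means++: the advantages of careful seeding, *SODA*, 2007.

[17] S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* 41, 1993.

[18] A. Frieze, R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19, 1999.

[19] J. L. Massey, Shift-register synthesis and BCH decoding, *IEEE Trans. Inform. Theory* 15, 1969.

[20] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. System Sci.* 66, 2003.

[21] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best k-term approximation, *J. Amer. Math. Soc.* 22, 2009.
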